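# THE EXACT VALUE OF CORRELATION IN ROBUST MULTI-AGENT REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a team facing an adversary can lose by decentralized execution. For stochastic games with $n$ agents (adversary included), $m$ actions each, $k$ states and discount factor $\gamma$, earlier work showed that the ratio of the correlated value to the decentralized value can reach $m^{k(n-2)}(1-\gamma)^k$. We prove that, for nonnegative rewards, the worst-case ratio is exactly
$$\left(\frac{m^{n-2}-\gamma}{1-\gamma}\right)^k.$$
It therefore diverges as $\gamma\to1$, where the earlier bound vanishes. The proof rests on a product formula: under a general restriction on the team's randomization, the worst-case ratio with $k$ states is the $k$-th power of the worst-case ratio with one state. We also obtain exact ratios when the agents share a global variable with finitely many values, when their action sets differ in size, and when one agent is adversarial only with probability $\varepsilon\le 2/3$.

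## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning (MARL) usually relies on decentralized execution, in which each agent samples its action independently. In a fully observable cooperative task this costs nothing, since some deterministic policy is optimal. Once an agent may fail or turn hostile, the others may need to be unpredictable and coordinated at the same time. How much reward can independent sampling lose in that case?

For normal form games with nonnegative payoffs the answer is a factor of $m^{n-2}$ (Basilico et al., 2017). For stochastic games, the paper *Robust Multi-Agent Reinforcement Learning Driven by Correlated Equilibrium* (Anonymous, n.d., Propositions 1 and 2) constructs a $k$-state game in which
$$\frac{\mathbb E_{cor}}{\mathbb E_{dec}}=\left(\frac{m^{n-1}(1-\gamma)+\gamma}{m(1-\gamma)+\gamma}\right)^k\ge m^{k(n-2)}(1-\gamma)^k. \tag{1}$$
Here $\mathbb E_{cor}$ and $\mathbb E_{dec}$ are the optimal correlated and decentralized values. That paper gives no upper bound. Its ratio tends to $1$ as $\gamma\to1$, so it says little about the discount factors used in practice. It also assumes an agent that is adversarial at every step, whereas adversarial training typically makes an agent fail with some probability.

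We address all three points and obtain the following results.

- The worst-case gap of a stochastic game is the product of the worst-case gaps of one-state games, although the states may interact through arbitrary cycles (Proposition 1).
- In the setting of Eq. (1), the worst-case gap is $((m^{n-2}-\gamma)/(1-\gamma))^k$. We also determine it for a shared variable with any number of values, and for heterogeneous agents (Propositions 2 and 3).
- We determine the gap when one agent makes adversarial mistakes with probability $\varepsilon\le2/3$. For every fixed positive $\varepsilon$ in this range, it exceeds $m^k$ once $\gamma$ is close to $1$ (Proposition 4).

## 2 RELATED WORKS

**Robust RL** Tessler et al. (2019) studied a single agent whose action is replaced by an adversary's with a fixed probability. Anonymous (n.d.) trained teams against mistakes of this kind and gave the agents a global random variable with which to correlate. Our mistake model and our shared variable come from these works.

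**Correlated Equilibrium** Team mini-max games were introduced by von Stengel & Koller (1997). **1)** In normal form games, Basilico et al. (2017) named the ratio above the price of uncorrelation and proved the tight bound $m^{n-2}$. Brice et al. (2026a) studied one-shot games in which subsets of the team share randomness. **2)** In extensive form games, Celli & Gatti (2018) gave lower bounds in terms of the number of leaves. **3)** In stochastic games, Kalogiannis et al. (2022) computed Nash equilibria for independent teams, and Brice et al. (2026b) studied the complexity of reachability without shared randomness. The latter paper opens with a two-robot game in which disagreement is fatal, with values $1$ and $1/3$ with and without shared randomness. Our lower bounds use the same device of ending the game upon disagreement. We know of no earlier determination of the worst-case ratio in discounted stochastic games.

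## 3 ROBUST MARL

### 3.1 PROBLEM STATEMENT

A *stage model* consists of a finite set $\mathcal A$ of team actions, a finite set $\mathcal B$ of adversary actions, a law $\kappa(x|a,b)$ for the executed action $x$ in a finite set $\mathcal X$, and a nonempty compact set $\mathcal D\subseteq\Delta(\mathcal A)$ of distributions that the team can implement.

A *game* adds states $1,\dots,k$, an initial state, rewards $r(s,x)\ge0$, and transition probabilities with $\sum_{s'}P(s'|s,x)\le1$. With the remaining probability the game ends. As in Eq. (1), the end of the game is not counted as a state. The discount factor $\gamma\in(0,1)$ is fixed.

At each step the team chooses $\nu\in\mathcal D$ as a function of the public history of states and executed actions, and draws $a\sim\nu$ with fresh randomness. The adversary knows the history and $\nu$, and chooses $b$ without seeing the draw. We write $\mathbb E_{dec}$ for the largest expected discounted reward that the team can guarantee, and $\mathbb E_{cor}$ for the same quantity when $\mathcal D$ is replaced by $\Delta(\mathcal A)$. The *worst-case gap* of the stage model is
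$$\Gamma_k=\inf\{C\ge1:\ \mathbb E_{cor}\le C\,\mathbb E_{dec}\text{ in every game with $k$ states}\}.$$

We use two stage models, each with $n\ge3$ agents and action sets $\mathcal A_1,\dots,\mathcal A_n$.

- In the **adversarial model**, $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_{n-1}$, $\mathcal B=\mathcal A_n$ and $x=(a,b)$.
- In the **mistake model**, $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$ and $\mathcal B=\mathcal A_n$. The executed action is $a$ with probability $1-\varepsilon$ and $(a_{-n},b)$ with probability $\varepsilon$.

Let $\mathcal D_L$ be the set of mixtures of at most $L$ product distributions on $\mathcal A$. Thus $\mathcal D_1$ is decentralized execution. Under $\mathcal D_L$ the agents also see, at each step, a global variable with $L$ values whose law they may choose.

### 3.2 VALUE EQUATIONS

For $Q:\mathcal X\to\mathbb R$, put
$$G(Q)=\max_{\nu\in\mathcal D}\min_{b\in\mathcal B}\sum_{a,x}\nu(a)\kappa(x|a,b)Q(x),$$
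and define $F(Q)\ge G(Q)$ in the same way with $\Delta(\mathcal A)$ in place of $\mathcal D$. Both maps are monotone, positively homogeneous, and commute with adding a constant. Hence, for any choice of $H_s\in\{F,G\}$ at each state,
$$(Ty)(s)=H_s\Big(r(s,\cdot)+\gamma\sum_{s'}P(s'|s,\cdot)y(s')\Big) \tag{2}$$
is a monotone $\gamma$-contraction in the maximum norm. Its unique fixed point is nonnegative. Iterating $T$ shows that
$$y\le Ty\quad\Longrightarrow\quad y\le\text{the fixed point of }T. \tag{3}$$

Taking $F$ at every state gives $\mathbb E_{cor}$, and taking $G$ gives $\mathbb E_{dec}$. This is the argument of Shapley (1953): the team guarantees the fixed point by always playing a maximizer in Eq. (2), and the adversary holds it to the fixed point by answering each $\nu$ with a minimizing $b$.

A one-state game is a pair $(u,h)$, with reward $u:\mathcal X\to[0,\infty)$ and continuation probability $h:\mathcal X\to[0,1]$. Its correlated and decentralized values $v,w$ are the unique solutions of
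$$v=F(u+\gamma hv),\qquad w=G(u+\gamma hw). \tag{4}$$
Multiplying $u$ by a positive constant multiplies both values by that constant.

## 4 THE EXACT GAP IN ROBUST MARL

### 4.1 ONE STATE DETERMINES THE GAP

A loss at one state changes the continuation values at all other states, and these changes feed back into the first. Our first result shows that this feedback is already captured by one-state games.

**Proposition 1.** *If $\Gamma_1<\infty$, then $\Gamma_k=\Gamma_1^k$. More generally, if each state $s$ has its own stage model, with one-state gap $K_s<\infty$, then the worst-case gap is $\prod_{s=1}^kK_s$.*

*Proof.* Write $F_s,G_s$ for the maps at state $s$.

*Upper bound.* We replace $F_s$ by $G_s$ in Eq. (2), one state at a time. Let $V$ and $W$ be the fixed points just before and just after the replacement at $s$. By Eq. (3), $W\le V$. It suffices to prove $V\le K_sW$.

For each $\theta\in[0,1]$, a positive maximum $M$ of $\theta V-W$ can be attained only at $s$. Indeed, at $s'\ne s$ both vectors use the same map $H$. Since $r\ge0$, suppressing the arguments of $r$ and $P$,
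$$\theta V(s')=H(\theta r+\gamma P\theta V)\le H(r+\gamma PW+\gamma M)=W(s')+\gamma M.$$

Taking $\theta=1$ gives
$$0\le V(s')-W(s')\le V(s)-W(s)\quad\text{for all }s'. \tag{5}$$
If $V(s)=W(s)$, then $V=W$ and we are done. Otherwise take $\theta=W(s)/V(s)$. Then $\theta V-W$ vanishes at $s$, so
$$W(s')\ge \frac{W(s)}{V(s)}\,V(s')\quad\text{for all }s'. \tag{6}$$

Define
$$\alpha(s')=\frac{W(s')V(s)-V(s')W(s)}{V(s)-W(s)},\qquad \beta(s')=\frac{V(s')-W(s')}{V(s)-W(s)}.$$
Eq. (6) gives $\alpha\ge0$, and Eq. (5) gives $0\le\beta\le1$. By construction,
$$V=\alpha+\beta V(s),\qquad W=\alpha+\beta W(s).$$
Therefore
$$u=r(s,\cdot)+\gamma\sum_{s'}P(s'|s,\cdot)\alpha(s'),\qquad h=\sum_{s'}P(s'|s,\cdot)\beta(s')$$
is a one-state game, and the fixed point equations at $s$ become
$$V(s)=F_s(u+\gamma hV(s)),\qquad W(s)=G_s(u+\gamma hW(s)).$$
So $V(s)$ and $W(s)$ are the two values of the same one-state game, which gives $V(s)\le K_sW(s)$. Eq. (6) extends this inequality to all states.

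*Lower bound.* For each $s$, take a one-state game $(u_s,h_s)$ with positive values $v_s,w_s$ and with $v_s/w_s$ as close to $K_s$ as desired. Rescale it so that $u_s\le1$. For $\delta\in(0,1)$, let $v_s^\delta,w_s^\delta$ be the values of $(u_s,(1-\delta)h_s)$. Eqs. (3) and (4) give
$$0\le v_s-v_s^\delta\le\gamma(v_s-v_s^\delta)+\gamma\delta v_s.$$
Thus $v_s^\delta\to v_s$ as $\delta\to0$, and likewise $w_s^\delta\to w_s$.

Arrange these games in a chain starting at state $1$. State $s$ repeats with probability $(1-\delta)h_s(x)$. A state $s<k$ pays nothing and moves to $s+1$ with probability $\delta u_s(x)$. State $k$ pays $u_k(x)$. Backward induction and homogeneity give
$$\mathbb E_{cor}=(\gamma\delta)^{k-1}\prod_sv_s^\delta,\qquad \mathbb E_{dec}=(\gamma\delta)^{k-1}\prod_sw_s^\delta.$$
The ratio tends to $\prod_sv_s/w_s$ as $\delta\to0$. □

### 4.2 AN ADVERSARIAL AGENT

We now compute the gap in the setting of Eq. (1), allowing a global variable of any finite size.

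**Proposition 2.** *Consider the adversarial model in which every agent has $m\ge2$ actions and $\mathcal D=\mathcal D_L$. Write $m=qL+\ell$ with integers $q\ge0$ and $0\le\ell<L$, and put*
$$R_L=\frac{\ell(q+1)^{n-1}+(L-\ell)q^{n-1}}{m}.$$
*Then*
$$\Gamma_k=\left(\frac{R_L-\gamma}{1-\gamma}\right)^k.$$
*In particular, decentralized execution ($L=1$) has $\Gamma_k=\big((m^{n-2}-\gamma)/(1-\gamma)\big)^k$.*

In the extremal one-state game, the team is paid when all $n$ agents agree, and play continues only while the teammates agree with each other. A correlated team survives forever. An independent team must risk ending the game in order to earn anything. Appendix A.2 contains the full proof.

When $L$ divides $m$, we have $R_L=(m/L)^{n-2}$. For $L\ge m$ the gap is $1$, as already follows from the support bound of Shapley & Snow (1950). With just one value fewer, $L=m-1$, the gap is
$$\left(1+\frac{2^{n-1}-2}{m(1-\gamma)}\right)^k,$$
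which is unbounded both as $k\to\infty$ and as $\gamma\to1$.

For heterogeneous agents, an information quantity takes the place of $m^{n-2}$. For $\lambda\in\Delta(\mathcal A)$ with marginals $\lambda_i$, define the multi-information and its maximum by
$$I(\lambda)=\sum_{i=1}^{n-1}\mathrm H(\lambda_i)-\mathrm H(\lambda),\qquad I^*=\max_\lambda I(\lambda),$$
where $\mathrm H$ is entropy with natural logarithms.

**Proposition 3.** *In the adversarial model with arbitrary finite action sets and $\mathcal D=\mathcal D_1$,*
$$\Gamma_k\le\left(\frac{e^{I^*}-\gamma}{1-\gamma}\right)^k.$$
*Equality holds whenever some maximizer of $I$ has at most $|\mathcal B|$ points in its support, and in particular whenever $|\mathcal B|\ge|\mathcal A|$.*

This is also proved in Appendix A.2. For two teammates, $e^{I^*}=\min(|\mathcal A_1|,|\mathcal A_2|)$. If every teammate has $m$ actions, then $I(\lambda)\le\sum_{i\ge2}\mathrm H(\lambda_i)\le(n-2)\log m$, with equality for the uniform law on the $m$ unanimous actions. The $L=1$ formula of Proposition 2 therefore holds for every adversary with at least $m$ actions.

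### 4.3 AN AGENT THAT MAKES MISTAKES

If agent $n$ is adversarial only occasionally, a deterministic team is no longer helpless, and the gap takes a different form.

**Proposition 4.** *Consider the mistake model with $m\ge2$ actions per agent, $\mathcal D=\mathcal D_1$ and $0<\varepsilon<1$. Then*
$$\Gamma_k\le\left(\frac{(1-\varepsilon)^{-1}-\gamma}{(1-\varepsilon/m)^{-1}-\gamma}\right)^k,$$
*and this bound holds even if the team must act deterministically. Equality holds for $\varepsilon\le1-1/(2^{n-1}-1)$, and hence for all $\varepsilon\le2/3$.*

We prove it in Appendix A.2. In the range of equality the gap does not depend on $n$, and it tends to $((m-\varepsilon)/(1-\varepsilon))^k>m^k$ as $\gamma\to1$. Even rare mistakes can thus make correlation exponentially valuable over a long horizon.

**Comparison with existing works.** The closest results differ from ours in the following ways.

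- Anonymous (n.d.) proves the lower bound in Eq. (1) for $L=1$. Proposition 2 exceeds the bound $m^{k(n-2)}(1-\gamma)^k$ by a factor greater than $(1-\gamma)^{-2k}$ and cannot be improved.
- The normal form bound of Basilico et al. (2017) is the limit $\gamma\to0$ of our case $k=L=1$. Its $k$-th power is not an upper bound for stochastic games at any $\gamma>0$.
- Brice et al. (2026b) exhibit a separation by a factor of $3$ in one undiscounted game. We determine the supremum over all discounted games of a given size.

## 5 EXAMPLES

The chain in Proposition 1 approaches the supremum by using small transition probabilities. A large gap also occurs with deterministic transitions and binary rewards, the class used for Eq. (1). It suffices to change one rule of that game, making disagreement fatal as in Brice et al. (2026b).

Consider the adversarial model with $m$ actions per agent and $L=1$, starting at state $1$. If the teammates disagree, the game ends. If they agree on an action different from the adversary's, the state repeats. If all $n$ agents agree, the game advances one state; at state $k$ it instead pays $1$ and ends.

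**Proposition 5.** *In this game,*
$$\mathbb E_{cor}=\frac{\gamma^{k-1}}{(m-\gamma(m-1))^k},\qquad \mathbb E_{dec}=\frac{\gamma^{k-1}}{(m^{n-1}-\gamma(m-1))^k}.$$

The calculation is in Appendix A.2. The ratio exceeds $m^{k(n-2)}$ for every $\gamma\in(0,1)$. As $\gamma\to1$, the two values tend to $1$ and $(m^{n-1}-m+1)^{-k}$, so almost the whole reward can be lost.

Table 1 evaluates the formulas for the smallest team.

Table 1: The $k$-th root of the gap for $n=3$ and $m=2$.

| | $\gamma=0.5$ | $\gamma=0.9$ | $\gamma=0.99$ |
|---|---|---|---|
| Earlier example, exact ratio in Eq. (1) | 1.67 | 1.18 | 1.02 |
| Deterministic example (Proposition 5) | 2.33 | 2.82 | 2.98 |
| Worst case, adversarial model (Proposition 2) | 3 | 11 | 101 |
| Worst case, mistakes with $\varepsilon=0.3$ (Proposition 4) | 1.37 | 1.91 | 2.35 |

## 6 CONCLUSION AND DISCUSSIONS

The worst-case loss from decentralized execution multiplies across states. Against an adversarial agent, each state contributes exactly $(m^{n-2}-\gamma)/(1-\gamma)$. The same principle gives exact answers for finite global variables, heterogeneous teams and occasional mistakes.

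Some cases remain open. For $1-1/(2^{n-1}-1)<\varepsilon<1$, and for models in which any agent may fail, Proposition 1 reduces the problem to one state, but we have not computed the one-state gap. Our upper bounds also assume that the state is observed, and we make no claim about partial observability.

## REFERENCES

Anonymous. Robust multi-agent reinforcement learning driven by correlated equilibrium. Manuscript under double-blind review, n.d.

Nihat Ay. An information-geometric approach to a theory of pragmatic structuring. *Annals of Probability*, 30(1):416–436, 2002.

Nicola Basilico, Andrea Celli, Giuseppe De Nittis, and Nicola Gatti. Team-maxmin equilibrium: efficiency bounds and algorithms. In *AAAI*, 2017.

Léonard Brice, Thomas A. Henzinger, and K. S. Thejaswini. Dicey games: shared sources of randomness in distributed systems. *arXiv:2601.18303*, 2026a.

Léonard Brice, Thomas A. Henzinger, Alipasha Montaseri, Ali Shafiee, and K. S. Thejaswini. Randomise alone, reach as a team. *arXiv:2603.07094*, 2026b.

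Andrea Celli and Nicola Gatti. Computational results for extensive-form adversarial team games. In *AAAI*, 2018.

Fivos Kalogiannis, Ioannis Anagnostides, Ioannis Panageas, Emmanouil-Vasileios Vlatakis-Gkaragkounis, Vaggos Chatziafratis, and Stelios Stavroulakis. Efficiently computing Nash equilibria in adversarial team Markov games. *arXiv:2208.02204*, 2022.

Johannes Rauh. Finding the maximizers of the information divergence from an exponential family. *arXiv:0912.4660*, 2009.

Lloyd S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.

Lloyd S. Shapley and Roger N. Snow. Basic solutions of discrete games. In *Contributions to the Theory of Games I*, 1950.

Chen Tessler, Yonathan Efroni, and Shie Mannor. Action robust reinforcement learning and applications in continuous control. *arXiv:1901.09184*, 2019.

Bernhard von Stengel and Daphne Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21(1-2):309–321, 1997.

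## A APPENDIX

### A.1 A CRITERION FOR ONE-STATE GAMES

**Lemma 1.** *In the adversarial model, let $R\ge1$ and consider two conditions.*

*(C1) $F(Q)\le R\,G(Q)$ for every $Q\ge0$.*

*(C2) There is $\lambda\in\Delta(\mathcal A)$, with support $S$ of size at most $|\mathcal B|$, such that every $\nu\in\mathcal D$ satisfies*
$$\nu(\mathcal A\setminus S)\ge(R-1)\,t(\nu),\qquad\text{where } t(\nu)=\min_{a\in S}\frac{\nu(a)}{\lambda(a)}.$$

*Condition (C1) implies $\Gamma_1\le(R-\gamma)/(1-\gamma)$, and (C2) implies the reverse inequality.*

*Proof.* Assume (C1). Let $(u,h)$ have values $v,w$, and put $\theta=(1-\gamma)/(R-\gamma)\le1$. Since $h\le1$,
$$F(u+\gamma h\theta v)\ge F(u+\gamma hv)-\gamma(1-\theta)v=(1-\gamma+\gamma\theta)v=R\theta v.$$
Thus $G(u+\gamma h\theta v)\ge\theta v$, and Eq. (3) gives $w\ge\theta v$.

Assume (C2). As $\nu(S)\ge t(\nu)$, every $\nu\in\mathcal D$ satisfies
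$$1-\gamma\nu(S)=\nu(\mathcal A\setminus S)+(1-\gamma)\nu(S)\ge(R-\gamma)\,t(\nu). \tag{7}$$
Choose a surjection $\sigma:\mathcal B\to S$ and set
$$u(a,b)=\frac{\mathbf 1\{a=\sigma(b)\}}{\lambda(\sigma(b))},\qquad h(a,b)=\mathbf 1\{a\in S\}.$$
Playing $\lambda$ earns expected reward $1$ at every step and never ends the game, so $v\ge1/(1-\gamma)$. For a maximizing $\nu$ in Eq. (4), we have $w=t(\nu)+\gamma\nu(S)w$. Eq. (7) then gives $w\le1/(R-\gamma)$. □

### A.2 DERIVATION OF PROPOSITIONS

Throughout, $d=n-1\ge2$. By Proposition 1, it is enough to prove Propositions 2–4 for $k=1$.

**Derivation of Proposition 2** Convexity of $j\mapsto j^d$ gives
$$mR_L=\min\Big\{\sum_{z=1}^Lm_z^d:\ m_z\in\mathbb Z_{\ge0},\ \sum_zm_z=m\Big\}, \tag{8}$$
with the minimum attained when the $m_z$ differ by at most one. We check both conditions of Lemma 1 with $R=R_L$.

*Condition (C1).* A matrix game with $m$ columns has an optimal row strategy supported on at most $m$ rows (Shapley & Snow, 1950). So $F(Q)$ is attained by some $\mu$ carried by distinct joint actions $a^1,\dots,a^m$, with weights $\mu_j\ge0$.

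Partition $\{1,\dots,m\}$ into blocks $C_1,\dots,C_L$ with the minimizing sizes $m_z$ of Eq. (8). Put
$$M_z=\sum_{j\in C_z}\mu_j,\qquad Z=\sum_zM_zm_z^{d-1}.$$
For a uniformly random partition with these sizes, $M_z$ has mean $m_z/m$, so $Z$ has mean $R_L$. Fix a partition with $Z\le R_L$.

In each block with $M_z>0$ we use the rounding idea of Basilico et al. (2017). Agent $1$ draws $j\in C_z$ with probability $\mu_j/M_z$ and plays $a^j_1$. Every other teammate $i$ independently draws its own uniform $j\in C_z$ and plays $a_i^j$. The resulting product distribution $\nu^z$ satisfies
$$\nu^z(a^j)\ge\frac{\mu_j}{M_zm_z^{d-1}}\qquad(j\in C_z).$$
Mixing the $\nu^z$ with weights $M_zm_z^{d-1}/Z$ gives $\nu\in\mathcal D_L$ with $\nu\ge\mu/R_L$ pointwise. Since $Q\ge0$, (C1) follows.

*Condition (C2).* Let $\lambda$ be uniform on $S=\{(j,\dots,j):1\le j\le m\}$. Take $\nu=\sum_{z=1}^L\omega_z\bigotimes_i\nu_i^z\in\mathcal D_L$ and put
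$$p_{zj}=\omega_z\prod_{i=1}^d\nu_i^z(j),\qquad\tau=\min_j\sum_zp_{zj}=\frac{t(\nu)}m.$$
Hölder's inequality gives $\big(\sum_jp_{zj}^{1/d}\big)^d\le\omega_z$. Hence
$$\nu(\mathcal A\setminus S)\ge g(p):=\sum_z\Big[\Big(\sum_jp_{zj}^{1/d}\Big)^d-\sum_jp_{zj}\Big].$$

Expanding the power shows that each bracket is the sum of the geometric means $(p_{zj_1}\cdots p_{zj_d})^{1/d}$ over all nonconstant tuples $(j_1,\dots,j_d)$. Thus $g$ is concave and nondecreasing on nonnegative arrays.

Decrease the entries of $p$ until $\sum_zp_{zj}=\tau$ for every $j$. This does not increase $g$. The nonnegative arrays with these sums form a product of simplices, on which the concave function $g$ attains its minimum at a vertex. At a vertex, each $j$ puts its whole mass $\tau$ on one $z$. If $m_z'$ indices choose $z$, then Eq. (8) shows that the value of $g$ there is
$$\tau\sum_z\big((m_z')^d-m_z'\big)\ge\tau m(R_L-1)=(R_L-1)\,t(\nu).$$
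This proves (C2). □

**Derivation of Proposition 3** We apply Lemma 1 with $R=e^{I^*}$.

*Condition (C1).* It suffices to find, for each $\mu\in\Delta(\mathcal A)$, a product distribution that is at least $\mu/R$ pointwise. Among distributions carried by $\operatorname{supp}\mu$, let $\xi$ maximize the continuous function
$$f(\xi)=\sum_a\xi(a)\log\mu(a)+\sum_i\mathrm H(\xi_i)=I(\xi)-D_{KL}(\xi\|\mu)\le I^*.$$
Fix $a\in\operatorname{supp}\mu$ and move $\xi$ toward the point mass at $a$. If $\xi_i(a_i)=0$ for some $i$, the right derivative of $f$ is $+\infty$, contradicting maximality. So all $\xi_i(a_i)$ are positive, and the derivative is
$$\log\mu(a)-\sum_i\log\xi_i(a_i)-f(\xi)\le0.$$
Therefore $\mu(a)\le R\prod_i\xi_i(a_i)$.

*Condition (C2).* Let $\lambda$ maximize $I$, with support $S$ of size at most $|\mathcal B|$. The condition is trivial for $R=1$, so assume $R>1$. Put $\rho=\bigotimes_i\lambda_i$. We use two properties of maximizers due to Ay (2002) and Rauh (2009), and include their short proofs.

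First, stationarity of $I$ within $\Delta(S)$ says that $\log(\lambda/\rho)$ is constant on $S$. Its $\lambda$-mean is $I^*$, so $\lambda=R\rho$ on $S$. Second, it follows that
$$\lambda'=\frac{R\rho-\lambda}{R-1}$$
vanishes on $S$ and equals $R\rho/(R-1)$ elsewhere. It is a probability distribution with the same marginals as $\lambda$.

Let $\nu$ be a product distribution. We may assume $t(\nu)>0$. Then each $\nu_i$ is positive on $\operatorname{supp}\lambda_i$, so $\varphi=\log(\nu/\rho)$ is finite on $\operatorname{supp}\rho$. Since $\varphi$ is a sum of functions of single coordinates, $\mathbb E_{\lambda'}\varphi=\mathbb E_\lambda\varphi$. On $S$ we have $e^\varphi=R\nu/\lambda\ge R\,t(\nu)$. Jensen's inequality now gives
$$\nu(\mathcal A\setminus S)\ge\frac{R-1}R\,\mathbb E_{\lambda'}e^\varphi\ge\frac{R-1}R\,e^{\mathbb E_\lambda\varphi}\ge(R-1)\,t(\nu).\qquad\square$$

**Derivation of Proposition 4** Put
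$$c_0=1-\varepsilon,\qquad c_1=1-\frac\varepsilon m,\qquad\theta=\frac{c_1^{-1}-\gamma}{c_0^{-1}-\gamma}\in(0,1).$$
The last ratio decreases in $\gamma$. Evaluating it at $\gamma=1$ gives
$$\theta\ge\frac{c_0}{mc_1}. \tag{9}$$

*Upper bound.* Take a one-state game $(u,h)$. There is nothing to prove if $v=0$, so rescale $u$ to make $v=1$. Then $Q=u+\gamma h$ satisfies $F(Q)=1$. Bounding the minimum over $b$ by the average yields a pure action $a$ with
$$1\le c_0Q(a)+\frac\varepsilon m\sum_bQ(a_{-n},b).$$
We may choose $a_n$ to maximize $Q(a_{-n},\cdot)$. Writing $Q_b=Q(a_{-n},b)\le Q(a)$, we obtain
$$1\le c_1Q(a)+\frac\varepsilon mQ_b\quad\text{for every }b. \tag{10}$$

The function $Q'=u+\gamma h\theta$ satisfies both $Q'\ge Q-\gamma(1-\theta)$ and $Q'\ge\theta Q$. Apply the first bound to the intended action and the second to the mistaken one. By Eqs. (10) and (9), for every $b$,
$$\begin{aligned}
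c_0Q'(a)+\varepsilon Q'(a_{-n},b)
&\ge c_0Q(a)-c_0\gamma(1-\theta)+\varepsilon\theta Q_b\\
&\ge\frac{c_0}{c_1}-c_0\gamma(1-\theta)+\varepsilon Q_b\Big(\theta-\frac{c_0}{mc_1}\Big)\\
&\ge c_0(c_1^{-1}-\gamma)+c_0\gamma\theta=\theta.
\end{aligned}$$
Hence $G(Q')\ge\theta$, and Eq. (3) gives $w\ge\theta$. Only a pure action was used, so the same proof applies when $\mathcal D$ consists of the point masses.

*Lower bound.* Let $u=h=\mathbf 1\{x_1=\dots=x_d\ne x_n\}$. By Eq. (4),
$$v=\frac{F(h)}{1-\gamma F(h)},\qquad w=\frac{G(h)}{1-\gamma G(h)}.$$
It is therefore enough to show $F(h)\ge c_1$ and $G(h)\le c_0$.

For the first inequality, draw $j$ uniformly, let agents $1,\dots,d$ play $j$, and let agent $n$ intend a different action. The team then fails with probability $\varepsilon/m$ against every $b$.

For the second, take a product distribution $\nu$ and put $y_j=\frac1d\sum_{i\le d}\nu_i(j)$. Relabel the actions so that $y_1\ge\dots\ge y_m$, and let the adversary choose $b=1$. By the AM–GM inequality, the first $d$ agents all play $j$ with probability at most $y_j^d$. The expected value of $h$ is thus at most
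$$(1-\varepsilon)y_1^d+\sum_{j\ge2}y_j^d.$$
This expression is convex in $y$. Every nonincreasing probability vector is a mixture of the uniform distributions on $\{1,\dots,J\}$, so
$$G(h)\le\max_{1\le J\le m}\frac{J-\varepsilon}{J^d}.$$
For real $J\ge2$, the derivative has the sign of $d\varepsilon-(d-1)J\le0$. Only $J=1$ and $J=2$ therefore matter. Finally, $(2-\varepsilon)/2^d\le1-\varepsilon$ exactly when $\varepsilon\le1-1/(2^d-1)$. In that range $G(h)\le c_0$. □

**Derivation of Proposition 5** Let $\lambda$ be uniform on the set $S$ of unanimous team actions. Condition (C2), and hence Eq. (7), holds with $R=m^{n-2}$ for $\mathcal D_1$, by the derivation of Proposition 2. It holds trivially with $R=1$ for $\Delta(\mathcal A)$. We treat both cases together.

Fix a state, and let $c>0$ be the team's total payoff there if all $n$ agents agree. Thus $c=1$ at state $k$, and at earlier states $c$ is $\gamma$ times the value of the next state. We claim that the value of the current state is
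$$y=\frac{c}{mR-\gamma(m-1)}.$$
This number satisfies $c-\gamma y=m(R-\gamma)y\ge0$. With continuation value $y$, the payoff of $\nu$ against a best response is therefore
$$\gamma y\,\nu(S)+(c-\gamma y)\frac{t(\nu)}m=y\big[\gamma\nu(S)+(R-\gamma)t(\nu)\big]\le y,$$
by Eq. (7). Equality holds when $\nu(S)=t(\nu)=1/R$. Independent uniform play achieves this in the decentralized case, and $\lambda$ achieves it in the correlated case. So $y$ solves the value equation, and backward induction from state $k$ gives both formulas. □
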